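# Resource Logics with Restricted Costs: When Is a Diminishing Resource Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alechina and Logan showed that two undecidable model-checking problems for resource logics become decidable if every action consumes some fixed resource. Their assumption restricts the cost vectors that actions may have. We classify all restrictions of this kind. Each of a fixed set of agents is given a *tariff*, an arbitrary non-empty set of permitted cost vectors, and each tariff has a *rank*, defined by linear inequalities. For Resource Agent Logic, with strategies that observe current endowments, model checking is decidable exactly when the ranks sum to at most 1. For finite tariffs and unary endowments, it is in PTIME, PSPACE-complete or undecidable according as the sum is 0, 1 or larger. For RB±ATL with imperfect information, perfect recall and at least three agents, it is decidable exactly when all agents but at most one have a diminishing resource up to a change of currency.

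## 1 Introduction

Resource logics extend Alternating Time Temporal Logic (ATL) with actions that produce and consume resources. For RB±ATL under perfect information, model checking is decidable [4] and 2EXPTIME-complete [1]. Resource Agent Logic (RAL) also has resource-bounded opponents, and modalities that refer to whatever resources are left. Its model-checking problem is undecidable [5]. Decidability has been recovered by bounding the amounts that agents can accumulate [5], and by passing to a positive fragment over models with an idle action [2].

Under imperfect information and perfect recall, even ATL is undecidable with three agents [8]. Energy games with a single imperfectly informed player and a fixed initial credit are decidable [7] and Ackermann-complete [15].

Alechina and Logan [3] deal with both sources of undecidability by one assumption: there is a *diminishing resource*, such as time, of which every action consumes at least one unit. This assumption mentions neither the formula nor the transitions of the model. It only says that all costs belong to the set $\{c\in\mathbb Z^r : c_1\le -1\}$.

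In this paper we ask which other sets of costs would do, and we give a complete answer for both logics. We call a set of permitted costs a *tariff*. A tariff describes an agent's equipment, for example what it costs a satellite to turn, transmit or recharge. The question is whether every system built from that equipment can be verified.

For RB±ATL under imperfect information, the assumption of [3] is essentially necessary. If three or more agents share a tariff, model checking is decidable only if, in each model, some weighted sum of the resources is diminishing (Theorem 2).

For RAL much less is needed (Theorem 1; we let strategies observe endowments). For example, agents may have idle actions that spend none of the diminishing resource and harvest the other resources without bound. A single agent with the tariff $\{(2,1),(-1,-1)\}$ produces and consumes two resources without bound, and can still be verified. In contrast, a single agent with the tariff $\{(2,-1),(-1,2)\}$ cannot, although each of its actions increases its total wealth. The main step is to show that any tariffs that cannot be reduced to one counter by linear inequalities can simulate Minsky machines.

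A finite tariff is a vector addition system, and our inequalities come from the structure theory of Petri nets, where they describe bounded and implicit places [6, 13]. For a fixed initial vector, one can decide whether the language of such a system is regular [21] or context-free [12, 19]. Those results do not say that the remaining systems have an undecidable model-checking problem. The known undecidability proofs [2, 5, 9] choose costs that suit the simulation, whereas we must use the costs we are given. Sağlam and Zetzsche [16] classify storage mechanisms by the decidability of energy-style games, but each of their counters can be incremented and decremented separately. We know of no earlier classification by cost vectors.

Section 2 defines tariffs and their rank. Section 3 treats RAL, and Section 4 treats RB±ATL under imperfect information.

## 2 Tariffs

Fix a finite set $Agt$ of agents and a set $Res=\{1,\dots,r\}$ of resources. Vectors are compared pointwise.

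A *model* has a finite set $S$ of states, labelled with propositions. In state $s$, agent $a$ has a finite non-empty set $d(s,a)$ of actions. Each action $\sigma$ has a vector $cost(s,\sigma)\in\mathbb Z^r$, whose negative entries are consumed and whose positive entries are produced. An explicit table gives the successor of each state under each joint action. These are the structures of [3], without the requirement of a diminishing resource.

**Definition 1.** A *tariff* is a non-empty set $C\subseteq\mathbb Z^r$. Given tariffs $\mathbf C=(C_a)_{a\in Agt}$, a *$\mathbf C$-model* is a model in which $cost(s,\sigma)\in C_a$ whenever $\sigma\in d(s,a)$.

For each fixed $\mathbf C$, we study model checking on inputs that are promised to be $\mathbf C$-models.

The *effect* of a word over $C$ is the sum of its letters. The word is *affordable* at $x\in\mathbb N^r$ if adding the effect of any prefix to $x$ gives a non-negative vector. It is then also affordable at every $x'\ge x$.

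Let $C$ be finite. A *plan* is a function $\lambda:C\to\mathbb Q_{\ge0}$. Its *effect* is $\sum_c\lambda(c)\,c$ and its *mass* is $\sum_c\lambda(c)$. An integer plan can be arranged into a word with the same effect. A plan is *sustainable* if it has positive mass and non-negative effect. A resource is *renewable* if some sustainable plan has a positive effect on it, and *limited* otherwise. We write $Lim(C)$ for the set of limited resources.

**Definition 2.** Let $C$ be a finite tariff.

- $C$ is *dissipative* if there is $w\in\mathbb N^r$ with $w\cdot c\le-1$ for all $c\in C$.
- A set $L\subseteq Res$ is a *cover* if every plan whose effect is non-negative on $Lim(C)\cup L$ has a non-negative effect on all resources.
- The *rank* of $C$ is the least size of a cover.

An infinite tariff is dissipative if all its finite subtariffs are, and its rank is the largest of their ranks. We put $\rho(\mathbf C)=\sum_a \mathrm{rank}(C_a)$.

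A dissipative tariff has a diminishing resource up to a change of currency. In any model we can add a resource with costs $w\cdot c$ and initial amount $w\cdot x$, where $x$ is the initial vector. Every action consumes it, and it blocks no action that was affordable before. The rank counts the renewable resources that have to be watched in addition to the limited ones.

| Tariff ($r=2$) | Dissipative | Rank |
|---|---|---|
| $\{c: c_1\le-1\}$ | yes | 0 |
| $\{(1,-2),(-2,1)\}$ | yes | 0 |
| $\{c:c_1\le-1\}\cup\{(0,k):k\ge0\}$ | no | 0 |
| $\{(2,1),(-1,-1)\}$ | no | 1 |
| $\{(2,1),(-1,-1),(1,2)\}$ | no | 2 |
| $\{(2,-1),(-1,2)\}$ | no | 2 |

In the third row, resource 1 is limited, and a plan that does not consume it consumes nothing. In the fourth row, every effect $v$ has $v_1\ge v_2$, so $\{2\}$ is a cover. In the fifth row, both $(0,-1)$ and $(-1,0)$ are effects.

Linear programming decides in polynomial time whether a finite tariff is dissipative, which resources are renewable, and whether a given set is a cover. It therefore also decides whether the rank is 0, 1 or larger.

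**Lemma 1.** *Let $C$ be a finite tariff.*

1. *$C$ is dissipative if and only if it has no sustainable plan. In that case it has rank 0.*
2. *There is $w\in\mathbb N^r$, positive on $Lim(C)$, with $w\cdot c\le0$ for all $c\in C$.*
3. *Let $L$ be a cover and $i\notin Lim(C)\cup L$. There are an integer $m_i\ge1$ and a vector $y^i\in\mathbb N^r$, zero outside $Lim(C)\cup L$, with $m_ic_i\ge y^i\cdot c$ for all $c\in C$.*
4. *A subtariff of $C$ has rank at most that of $C$.*

*Proof.* We use Farkas' lemma [18] in the following form. Let $J\subseteq Res$ and $F:C\to\mathbb Q$. Suppose that $\sum_c\lambda(c)F(c)\ge0$ for every plan $\lambda$ whose effect is non-negative on $J$. Then some rational $y\ge0$, zero outside $J$, satisfies $F(c)\ge y\cdot c$ for all $c\in C$. In each application we then clear denominators.

For (1), if there is no sustainable plan, take $J=Res$ and $F=-1$. Conversely, if $C$ is dissipative, the effect $v$ of any non-zero plan has $w\cdot v<0$, so $v\not\ge0$. Without sustainable plans every resource is limited, so $\emptyset$ is a cover.

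For (2), let $j$ be limited, and take $J=Res$ and $F(c)=-c_j$. This gives $c_j+y\cdot c\le0$ for all $c$. Sum these inequalities over the limited $j$.

For (3), take $J=Lim(C)\cup L$ and $F(c)=c_i$.

For (4), passing to a subtariff only removes plans and enlarges the set of limited resources. A cover therefore remains a cover. ∎

## 3 RAL

An *endowment* $\eta$ gives each agent $a$ a vector $\eta_a\in\mathbb N^r$. The formulas of RAL are

$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\langle\!\langle A\rangle\!\rangle^*_B\bigcirc\phi\mid\langle\!\langle A\rangle\!\rangle^*_B\,\phi\,\mathcal U\,\phi\mid\langle\!\langle A\rangle\!\rangle^*_B\,\phi\,\mathcal R\,\phi,$$

where $A,B\subseteq Agt$ and $*$ is an endowment or $\downarrow$. They are evaluated at *configurations* $(s,\eta)$.

Under a modality with sets $A$ and $B$, a joint action can be executed if every agent in $A\cup B$ can afford its own component. The costs are added to the endowments of these agents, and the other agents pay nothing.

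A strategy for $A$ maps each finite sequence of configurations to a joint action of $A$ that is available in the last state. A computation following the strategy is *maximal* if it is infinite or cannot be extended. As in [3], prescribing an unaffordable action ends the computation. A computation satisfies:

- $\bigcirc\phi$ if it has a second position and $\phi$ holds there;
- $\phi\,\mathcal U\,\psi$ if $\psi$ holds at some position and $\phi$ at all earlier ones;
- $\phi\,\mathcal R\,\psi$ if $\psi$ holds up to and including the first position satisfying $\phi$, or everywhere if there is no such position.

The formula $\langle\!\langle A\rangle\!\rangle^\downarrow_B\gamma$ holds at $(s,\eta)$ if some strategy for $A$ makes every maximal computation from $(s,\eta)$ satisfy $\gamma$. The formula $\langle\!\langle A\rangle\!\rangle^\zeta_B\gamma$ holds at $(s,\eta)$ if $\langle\!\langle A\rangle\!\rangle^\downarrow_B\gamma$ holds at $(s,\zeta)$.

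Our strategies observe endowments, as do those searched for by the RAL algorithms in [3]. The definitions in [3] use sequences of states instead. The two conventions agree when $B\subseteq A$, since the strategy and the states then determine the endowments. They also agree when consecutive states determine the costs paid. Our lower bounds use only $B=\emptyset$, so they hold under either convention.

We first show that an agent of rank 0 has finitely many relevant resource states, and that an agent of rank 1 needs just one counter in addition.

**Lemma 2.** *Let $C$ be a finite tariff of rank at most 1, and let $b\in\mathbb N^r$. There are a finite set $Q$ and maps $f$ into $Q$ and $h$ into $\mathbb N$, defined on the vectors reachable from $b$ by affordable words, with the following properties.*

- *$h(b)=0$, and $h$ is identically 0 if the rank is 0.*
- *For each $c\in C$, the value $f(x)$ and the truth of $h(x)=0$ determine whether $c$ is affordable at $x$. If it is, they also determine $f(x+c)$ and $h(x+c)-h(x)\in\{-1,0,1\}$.*

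*The set $Q$ and these rules can be computed in exponential time. For fixed $C$, the time is polynomial in the largest entry of $b$.*

*Proof.* Let $L$ be a smallest cover, and take $w$, $m_i$ and $y^i$ from Lemma 1. Let $K\ge1$ bound the absolute values of the entries of $C$. A resource whose amount is at least $K$ cannot block an action.

Every reachable $x$ has $x_j\le w\cdot x\le w\cdot b$ for each limited $j$. For $i\notin Lim(C)\cup L$, put

$$g_i(x)=m_ix_i-y^i\cdot x,\qquad \hat g_i(x)=\min(g_i(x),\,m_iK).$$

No action decreases $g_i$. Hence $\hat g_i(x)$ lies between $-y^i\cdot b$ and $m_iK$, and

$$\hat g_i(x+c)=\min(\hat g_i(x)+g_i(c),\,m_iK).$$

Let $f(x)$ list the limited coordinates of $x$ and the values $\hat g_i(x)$. If $L=\emptyset$, put $h=0$. If $L=\{\ell\}$, let

$$H=1+K+b_\ell+\sum_i(m_iK+y^i\cdot b),$$

put $h(x)=\lfloor x_\ell/H\rfloor$, and append $x_\ell\bmod H$ to $f(x)$. The claims about updates follow directly.

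For affordability, it suffices to show that for every resource we either know its amount or know that the amount is at least $K$. This is clear for the limited resources and for $\ell$. For any other $i$, use $m_ix_i=g_i(x)+y^i\cdot x$.

- If $\hat g_i(x)=m_iK$, then $x_i\ge K$.
- If $h(x)>0$ and $y^i_\ell>0$, then $m_ix_i\ge H-y^i\cdot b\ge m_iK$.
- Otherwise we know both $g_i(x)$ and $y^i\cdot x$, and hence $x_i$.

Linear programming yields $w$, $m_i$ and $y^i$ of polynomial bit length. So each of the $r$ components of $f$ has at most exponentially many values. For fixed $C$, their number is linear in the largest entry of $b$. ∎

A *one-counter process* is a finite graph whose edges change a non-negative counter by at most 1 and may require it to be zero or positive. Model checking the modal $\mu$-calculus on such processes is in PSPACE [20].

**Lemma 3.** *If $\rho(\mathbf C)\le1$, RAL model checking over $\mathbf C$-models is decidable. For finite tariffs and unary endowments, it is in PTIME if $\rho(\mathbf C)=0$ and in PSPACE if $\rho(\mathbf C)=1$.*

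*Proof.* Replace each infinite tariff by the finite part that occurs in the model.

The truth of $\langle\!\langle A\rangle\!\rangle^\zeta_B\gamma$ depends only on the state. Working from the innermost such subformula outwards, we evaluate $\langle\!\langle A\rangle\!\rangle^\downarrow_B\gamma$ at each $(s,\zeta)$ and replace the subformula by a new proposition. It therefore suffices to evaluate a formula with only $\downarrow$ modalities at a given $(s,\eta)$.

Apply Lemma 2 to each $C_a$ and $\eta_a$. At most one agent needs a counter. We build a one-counter process whose main locations consist of a state and a value of $f$ for each agent.

For every pair $A,B$ in the formula and every joint action $\sigma$ of $A$, a main location has an edge to an auxiliary location labelled $p_{A,B}$. From there, one edge leaves for each executable joint action extending $\sigma$. This edge updates the state, and updates $f$ and $h$ for the agents in $A\cup B$.

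The usual fixpoint descriptions of reachability and safety games give the translation

$$
\begin{aligned}
\langle\!\langle A\rangle\!\rangle^\downarrow_B\bigcirc\phi&\ \mapsto\ \Diamond(p_{A,B}\wedge\Diamond\top\wedge\Box\phi),\\
\langle\!\langle A\rangle\!\rangle^\downarrow_B\,\phi\,\mathcal U\,\psi&\ \mapsto\ \mu X.\ \psi\vee(\phi\wedge\Diamond(p_{A,B}\wedge\Diamond\top\wedge\Box X)),\\
\langle\!\langle A\rangle\!\rangle^\downarrow_B\,\phi\,\mathcal R\,\psi&\ \mapsto\ \nu X.\ \psi\wedge(\phi\vee\Diamond(p_{A,B}\wedge\Box X)).
\end{aligned}
$$

The conjunct $\Diamond\top$ excludes choices that end the computation. Such choices lose for Next and Until, and win for Release.

The resulting formula is alternation-free and of linear size. For fixed finite tariffs and unary endowments, the process has polynomial size. If $\rho(\mathbf C)=0$, it is a finite graph, and the formula can be evaluated in polynomial time. Otherwise we apply [20]. ∎

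For the lower bounds we need counters, and two difficulties arise. A tariff may offer no way to undo an action. Also, an action that is meant to test one resource may be blocked by another. The next lemma deals with both.

**Lemma 4.** *Let $C$ be a finite tariff of rank at least 1. There are $o,u^1,u^2\in\mathbb N^r$, an integer $N\ge2$, and words $inc_1,inc_2,dec_1,dec_2$, all affordable at $o$, with respective effects*

$$u^1,\qquad u^2,\qquad Nu^2-u^1,\qquad Nu^1-u^2,$$

*such that the following holds. Write $[k_1,k_2]=o+k_1u^1+k_2u^2$ for $k_1,k_2\in\mathbb N$. Let $T=\{1\}$ if the rank is 1, and $T=\{1,2\}$ otherwise. For each $t\in T$, the words $inc_t$ and $dec_t$ are non-empty, and some word $test_t$ is affordable at $[k_1,k_2]$ exactly when $k_t>0$.*

Thus $k_1$ and $k_2$ behave as counters, except that decrementing one adds $N$ to the other.

*Proof.* Let $V$ be the set of effects of plans that are non-negative on $Lim(C)$. It is a rational polyhedral cone, so it is finitely generated [18]. Call $q\in V$ *interior* if, for every $v\in V$, we have $Nq-v\in V$ for all large $N$. The sum of the generators is interior. So is the sum of an interior vector and any element of $V$.

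By adding effects of sustainable plans to an interior vector, we obtain an interior $z\ge0$ that is positive on every renewable resource.

For $q\ge0$, let $Z(q)$ be the set of renewable resources on which $q$ vanishes. Suppose that $v\in V$ and $v\not\ge0$. The negative entries of $v$ are on renewable resources, so there is a largest rational $\theta>0$ with $z+\theta v\ge0$. The vector $q(v)=z+\theta v$ is interior, and

$$\emptyset\ne Z(q(v))\subseteq\{i:v_i<0\}.\tag{1}$$

Since $\emptyset$ is not a cover, such a $v$ exists. Among the non-negative interior vectors $q$ with $Z(q)\neq\emptyset$, choose $u^2$ with $Z(u^2)$ minimal under inclusion. Fix $i\in Z(u^2)$.

If the rank is 1, put $u^1=z$. Otherwise $\{i\}$ is not a cover, so some $v\in V$ has $v_i\ge0$ and $v\not\ge0$, and we put $u^1=q(v)$. In both cases

$$u^2_i=0<u^1_i.\tag{2}$$

In the second case, $Z(u^1)$ is non-empty and omits $i$, by (1). By minimality it is not contained in $Z(u^2)$. Hence some resource $j$ satisfies

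$$u^1_j=0<u^2_j.\tag{3}$$

Both vectors are interior, so $Nu^2-u^1$ and $Nu^1-u^2$ lie in $V$ for some $N\ge2$. After multiplying $u^1$ and $u^2$ by a common positive integer, all four required effects come from integer plans, and so from words. Choose $o$ large enough to afford each of these words. The claims of non-emptiness follow from (2) and (3).

Let $e$ be the largest number such that $inc_2^{\,m}\,dec_1^{\,e}$ is affordable at $o$ for some $m$, and fix such an $m$. The maximum exists because, by (2), this word leaves $o_i-eu^1_i$ units of resource $i$, whatever $m$ is. Put

$$test_1=dec_1\ inc_2^{\,m}\ dec_1^{\,e}.$$

If $k_1>0$, the first $dec_1$ leads from $[k_1,k_2]$ to $[k_1-1,k_2+N]\ge o$. The rest of the word is affordable there.

Suppose that $test_1$ were affordable at $[0,k_2]$. Then $dec_1^{\,e}$ would be affordable at $o+(k_2+m+N)u^2-u^1$. This vector is also reached from $o$ by the affordable word $inc_2^{\,k_2+m}\,dec_1$. So $inc_2^{\,k_2+m}\,dec_1^{\,e+1}$ would be affordable at $o$, contrary to the choice of $e$.

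The word $test_2$ is obtained symmetrically from (3). ∎

Two agents who both pay for their actions behave like one agent with $2r$ resources and the product tariff.

**Lemma 5.** *If finite tariffs $C$ and $C'$ have rank at least 1, then $C\times C'$ has rank at least 2.*

*Proof.* Each factor has a renewable resource, and hence a sustainable plan, which can be scaled to any positive mass. Plans $\lambda,\lambda'$ of equal mass $m>0$ combine into the plan $(c,c')\mapsto\lambda(c)\lambda'(c')/m$, whose effect is the pair of their effects. Conversely, a plan over the product projects to a plan over each factor. So the renewable resources of the product are those of its factors.

A set $L$ of at most one resource misses one factor, say $C$. Some plan over $C$ has an effect that is non-negative on $Lim(C)$ but negative somewhere. Combining it with a sustainable plan over $C'$ shows that $L$ is not a cover. ∎

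**Lemma 6.** *If $\rho(\mathbf C)\ge1$, RAL model checking over $\mathbf C$-models is PSPACE-hard, for a fixed endowment. If $\rho(\mathbf C)\ge2$, it is undecidable, for a fixed endowment and a fixed formula.*

*Proof.* We pass to finite subtariffs. For the first claim, let $A$ consist of one agent of rank at least 1. For the second, let $A$ consist of one agent of rank at least 2, or of two agents of rank at least 1. Apply Lemma 4 to the tariff of $A$, which in the last case is the product from Lemma 5. Write $\mathsf E$ for $\langle\!\langle A\rangle\!\rangle^\downarrow_\emptyset$.

*From programs to models.* A *program* is a finite graph whose locations are labelled with propositions. Each edge carries a condition on which of the $k_t$, for $t\in T$, are positive. It also carries a non-empty word composed of the four words of Lemma 4. Our programs apply $dec_t$ only when $k_t>0$, so all their runs are affordable.

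The model has a state $(l,G)$ for each location $l$ and each $G\subseteq T$. Here $G$ is a guess at the set of positive counters. This state is labelled with $loc$, with the propositions of $l$, and with $pos_t$ for $t\in G$. The following paths leave it, through fresh states.

- For each edge from $l$ to $l'$ whose condition agrees with $G$, and each $G'\subseteq T$, there is a path to $(l',G')$ whose costs spell the word of the edge. Its inner states are labelled $mid$.
- For each $t\in T$, there is a path spelling $test_t$. Its new states are labelled $in_t$. The last one is also labelled $end_t$ and has a loop.

At $(l,G)$ each member of $A$ names a path, and disagreement leads to an unlabelled sink. There are no other choices. All costs not yet specified, including those of agents outside $A$, are arbitrary elements of the relevant tariffs.

The coalition $A$ determines every transition. So, for Next and Until, $\mathsf E$ is the existential quantifier over affordable paths. As in [9], we express a zero test by saying that something cannot be executed:

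$$good\ =\ loc\wedge\bigwedge_{t\in T}\big(pos_t\leftrightarrow\mathsf E\bigcirc\mathsf E(in_t\,\mathcal U\,end_t)\big).$$

By Lemma 4, $good$ holds at $(l,G)$ with resources $[k_1,k_2]$ exactly when the guess $G$ is correct. The paths between such configurations through $mid$ states are therefore exactly the steps of the program. Hence the following translation of CTL formulas, which commutes with Boolean connectives and fixes propositions, preserves truth:

$$
\begin{aligned}
(\exists\mathsf X\phi)'&=\mathsf E\bigcirc\mathsf E\big(mid\ \mathcal U\ (good\wedge\phi')\big),\\
(\exists\,\phi\,\mathsf U\,\psi)'&=\mathsf E\big((mid\vee(good\wedge\phi'))\ \mathcal U\ (good\wedge\psi')\big).
\end{aligned}
$$

*PSPACE-hardness.* CTL model checking on one-counter processes, from counter value 0, is PSPACE-hard. The reduction in [11, Section 5] uses only Boolean connectives, $\exists\mathsf X$ and $\exists\mathsf U$. We keep the counter in $k_1$, and implement the updates $+1$, $-1$ and $0$ by $inc_1$, $dec_1$ and $inc_1dec_1$. The initial endowment of $A$ is $o$.

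*Undecidability.* We adapt Minsky's encoding of two counters by prime powers [14]. Fix distinct primes $P_1,P_2$ that do not divide $N$. Counter values $x_1,x_2$ are represented by

$$k_1=P_1^{x_1}P_2^{x_2}N^{j},\qquad k_2=0,$$

where $j$ is arbitrary. The factor $N^j$ absorbs the growth that the tariff may force on us. For $e\ge dN$, let $\mathrm{Scale}(d,e)$ be the routine

> **while** $k_1>0$ **do** $dec_1^{\,d}\ inc_2^{\,e-dN}$;
> **while** $k_2>0$ **do** $dec_2$.

If $k_2=0$ and $d$ divides $k_1$, this routine multiplies $k_1$ by $eN/d$ and ends with $k_2=0$. The instructions on $x_t$ are implemented as follows.

- To increment $x_t$, run $\mathrm{Scale}(1,P_tN)$.
- To test $x_t$, run $\mathrm{Scale}(1,N)$ and count the iterations of its first loop modulo $P_t$ in the locations. The count is 0 exactly when $x_t>0$.
- To decrement a positive $x_t$, run $\mathrm{Scale}(P_t,N^{P_t+1})$. This is permitted because $N^{P_t}\ge P_t$.

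Every loop runs at least once, so each exit from a loop can be merged with the next edge that carries a word. Halting is an edge, carrying $inc_1$, to a location labelled $halt$. From $[1,0]$, the formula $(\exists\,\top\,\mathsf U\,halt)'$ holds exactly when the given two-counter machine halts from zero counters. ∎

**Theorem 1.** *Model checking RAL over $\mathbf C$-models, with strategies that observe endowments, is decidable if and only if $\rho(\mathbf C)\le1$. For finite tariffs and unary endowments, it is in PTIME if $\rho(\mathbf C)=0$ and PSPACE-complete if $\rho(\mathbf C)=1$.*

*Proof.* Combine Lemmas 3 and 6. ∎

In particular, a tariff shared by two or more agents gives decidability exactly when it has rank 0.

## 4 RB±ATL with imperfect information and perfect recall

Each agent $a$ now has an equivalence relation $\sim_a$ on states. Related states offer $a$ the same actions, though their costs may differ. A *uniform* strategy for $a$ chooses an action as a function of the sequence of $\sim_a$-classes seen so far.

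Formulas are evaluated at states. The modalities have the form $\langle\!\langle A^b\rangle\!\rangle\gamma$, where $\gamma$ is a Next, Until or Release formula and $b$ gives each member of $A$ a vector in $\mathbb N^r$. Only the members of $A$ pay for their actions.

We use strong uniformity, following [3]. The formula holds at $s$ if the members of $A$ have uniform strategies under which every maximal computation satisfies $\gamma$. Here computations start with resources $b$, either at $s$ or at any $s'\sim_a s$ with $a\in A$. We call this logic RB±ATL$_{iR}$.

**Lemma 7.** *If there are at least three agents, and two of them have non-dissipative tariffs, then model checking RB±ATL$_{iR}$ over $\mathbf C$-models is undecidable.*

*Proof.* In a three-agent structure without resources, it is undecidable whether two agents have uniform strategies that keep a proposition $ok$ true forever from a given state [8]. We put in front of that state a fresh initial state, which satisfies $ok$ and is distinguishable from all others. Strong uniformity then adds no starting states.

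Let the coalition $A$ consist of two agents with non-dissipative tariffs. By Lemma 1, each has a non-empty word with non-negative effect. By repeating the words, we may assume that they have the same length $k$. Choose $b$ so that both words are affordable. All their repetitions are then affordable too.

Extend the states with the number of steps modulo $k$, visible to all agents. When this number is $j$, every action of a member of $A$ costs letter $j+1$ of that member's word. Other costs are arbitrary, and any further agents have a single action.

No computation is ever blocked, and the agents learn nothing new. So $\langle\!\langle A^b\rangle\!\rangle\,\bot\,\mathcal R\,ok$ holds exactly when the original instance is positive. ∎

The next proof uses the backward algorithm for well-structured systems [10]. It works on sets of possible configurations, in the manner of the beliefs in [7].

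**Lemma 8.** *If at most one agent has a non-dissipative tariff, then model checking RB±ATL$_{iR}$ over $\mathbf C$-models is decidable. If also $\rho(\mathbf C)=0$, it takes elementary time.*

*Proof.* Restrict the tariffs to the costs occurring in the model, and label states with subformulas in increasing order of size. Next is decided by inspecting one step. For $A=\emptyset$ the problem is CTL model checking.

Suppose that some $a\in A$ has a dissipative tariff, with weights $w$. Then every computation has at most $w\cdot b_a$ steps. We enumerate the uniform strategies on histories of at most $w\cdot b_a+1$ states, which takes elementary time.

The remaining case is $A=\{a\}$. Let $X$ range over finite subsets of $S\times\mathbb N^r$.

*Until.* For $\phi\,\mathcal U\,\psi$, put $X\in W_k$ if a single uniform strategy fulfils the formula within $k$ steps from every element of $X$. By König's lemma, $a$ wins from $X$ exactly when $X\in\bigcup_kW_k$.

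Membership in $W_{k+1}$ is determined by $W_k$, as follows. Delete from $X$ the elements satisfying $\psi$. All remaining elements must satisfy $\phi$. For each $\sim_a$-class, some action must be affordable at all remaining elements of that class, and the set of their successors under it must belong to $W_k$.

Fix a strategy and a starting state. The vectors from which the strategy succeeds within $k$ steps form either the empty set or a set $\{x:x\ge x_0\}$. Map $X$ to the tuple that lists, for each state, the pointwise minimum of its vectors in $X$, with $\infty$ for absent states. Comparing these tuples gives a well-quasi-order, by Dickson's lemma, and each $W_k$ is upward closed in it.

*Release.* For $\phi\,\mathcal R\,\psi$, put $X\in W_k$ if every uniform strategy allows a violation within $k$ steps from some element of $X$. There are finitely many strategies of each depth. So, by König's lemma, $a$ loses from $X$ exactly when $X\in\bigcup_kW_k$.

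Now $X\notin W_{k+1}$ exactly when the following holds. All elements satisfy $\psi$. After those satisfying $\phi$ are deleted, each $\sim_a$-class has an action such that the successors of those of its elements that can afford the action form a set outside $W_k$.

A violation that is reachable with resources $x$ is also reachable with more. So $W_k$ is upward closed if we order sets by letting $X\sqsubseteq Y$ when each $(s,x)\in X$ has some $(s,y)\in Y$ with $x\le y$. This is a well-quasi-order by the lemmas of Dickson and Higman.

*Termination.* In both cases $W_0\subseteq W_1\subseteq\cdots$ is a chain of upward closed sets in a well-quasi-order. Hence $W_k=W_{k+1}$ for some $k$. The chain is constant from then on, since each set determines the next by the same rule.

We can recognise this $k$. Membership in $W_k$ is decidable by finite search. If $K$ bounds the absolute values of all costs, then capping entries at $(k+1)K$ changes membership in neither $W_k$ nor $W_{k+1}$. So only finitely many $X$ have to be compared.

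Finally, if $C_a$ has rank 0, we apply the same rules with $f(x)$ from Lemma 2 in place of $x$. There are then at most doubly exponentially many sets $X$, and the time is elementary. ∎

**Lemma 9.** *If there are at least two agents and $\rho(\mathbf C)\ge1$, then model checking RB±ATL$_{iR}$ over $\mathbf C$-models is not primitive recursive.*

*Proof.* Consider nondeterministic counter machines whose instructions increment a counter, decrement a positive counter, or reset a counter. Reachability of a target control state in such machines is not primitive recursive [17]. We may assume that the machine begins by resetting every counter, and that its initial control state is not the target and is never revisited.

Apply Lemma 4 to a finite subtariff, of positive rank, of some agent $a$. Let $\nu=inc_1dec_1$, and let $m$ be its length. The words

$$up=inc_1^{\,m}\,\nu^{|dec_1|},\qquad down=\nu^{|inc_1|}\,dec_1^{\,m},\qquad stay=\nu^m$$

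all have length $m^2$. They change $k_1$ by $m$, $-m$ and $0$, and never decrease $k_2$. We represent a number $v\ge-1$ by $k_1=m(v+1)$, and start from $b=[m,0]$. The three words are affordable when $v\ge0$, and $test_1$ is affordable exactly when $v\ge0$.

A state of the model records the control state and which counter, if any, is being *tracked*. Initially none is. Play proceeds in rounds of $m^2$ steps.

At the start of a round, $a$ names an instruction. If the instruction does not leave the current control state, play enters a losing sink. Otherwise $a$ pays $up$ if it increments the tracked counter, $down$ if it decrements that counter, and $stay$ in all other cases.

In the last step of the round, a second agent chooses between another round and a path that spells $test_1$ and ends in the only state labelled $goal$. It must choose the test if the target has been reached or the tracked counter has just been reset. If no counter is tracked and the instruction was a reset, it may start tracking the counter that was reset.

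All instruction names are available to $a$ in every state, and are ignored except at the start of a round. Agent $a$ can distinguish only the initial state from the rest. So a uniform strategy amounts to one sequence of instructions.

If this sequence begins with a legal run to the target, then $v\ge0$ throughout, and every computation reaches $goal$.

Conversely, suppose that every computation reaches $goal$. The computation that tracks nothing and postpones the test shows that the sequence follows a path of the machine to the target. Suppose that this path decremented a counter at zero, and consider the first such step. The second agent could track that counter from its last reset and choose the test just after this step. Then $v=-1$, and the computation would stop before $goal$.

So $\langle\!\langle\{a\}^b\rangle\!\rangle\,\top\,\mathcal U\,goal$ holds exactly when the target is reachable. ∎

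**Theorem 2.** *Let there be at least three agents. Model checking RB±ATL$_{iR}$ over $\mathbf C$-models is decidable if and only if at most one agent has a non-dissipative tariff. In the decidable case, it is elementary if $\rho(\mathbf C)=0$, and not primitive recursive otherwise.*

*Proof.* Combine Lemmas 7, 8 and 9. ∎

## 5 Conclusion

We have determined which sets of action costs make model checking decidable for RAL with observed endowments, and for RB±ATL$_{iR}$ with at least three agents. For finite tariffs, both criteria can be tested in polynomial time.

A diminishing resource meets both criteria, but the criteria are incomparable. Adding a free idle action to the tariffs of [3] keeps RAL decidable and makes RB±ATL$_{iR}$ undecidable. Giving one agent unrestricted costs, while the others keep their diminishing resource, has the opposite effect.

We have not determined the exact complexity of RAL for each tariff when endowments are written in binary. It would also be useful to have the corresponding classification for RAL without the $\downarrow$ modalities.

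## References

[1] N. Alechina, N. Bulling, S. Demri and B. Logan. On the complexity of resource-bounded logics. *Theoretical Computer Science* 750, 2018.

[2] N. Alechina, N. Bulling, B. Logan and H. N. Nguyen. The virtues of idleness: A decidable fragment of resource agent logic. *Artificial Intelligence* 245, 2017.

[3] N. Alechina and B. Logan. Resource logics with a diminishing resource. arXiv:1806.11559, 2018. Extended abstract in *AAMAS*, 2018.

[4] N. Alechina, B. Logan, H. N. Nguyen and F. Raimondi. Model-checking for Resource-Bounded ATL with production and consumption of resources. *Journal of Computer and System Sciences* 88, 2017.

[5] N. Bulling and B. Farwer. On the (un-)decidability of model checking resource-bounded agents. *ECAI*, 2010.

[6] J. M. Colom and M. Silva. Improving the linearly based characterization of P/T nets. *Advances in Petri Nets 1990*, Springer, 1991.

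[7] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin and S. Toruńczyk. Energy and mean-payoff games with imperfect information. *CSL*, 2010.

[8] C. Dima and F. L. Ţiplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.

[9] J. Esparza. Decidability of model checking for infinite-state concurrent systems. *Acta Informatica* 34, 1997.

[10] A. Finkel and Ph. Schnoebelen. Well-structured transition systems everywhere! *Theoretical Computer Science* 256, 2001.

[11] S. Göller and M. Lohrey. Branching-time model checking of one-counter processes. *STACS*, 2010. arXiv:0912.4117.

[12] J. Leroux, V. Penelle and G. Sutre. On the context-freeness problem for vector addition systems. *LICS*, 2013.

[13] G. Memmi and G. Roucairol. Linear algebra in net theory. *Net Theory and Applications*, Springer, 1980.

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

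[15] G. A. Pérez. The fixed initial credit problem for partial-observation energy games is Ack-complete. *Information Processing Letters* 118, 2017.

[16] I. Sağlam and G. Zetzsche. Infinite-state games with energy objectives beyond counters. arXiv:2605.05935, 2026.

[17] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] S. R. Schwer. The context-freeness of the languages associated with vector addition systems is decidable. *Theoretical Computer Science* 98, 1992.

[20] O. Serre. Parity games played on transition graphs of one-counter processes. *FoSSaCS*, 2006.

[21] R. Valk and G. Vidal-Naquet. Petri nets and regular languages. *Journal of Computer and System Sciences* 23, 1981.
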